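# On the Learning Curves of Overparameterized Problems: Six Linear Layers Are Necessary and Sufficient for an Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scalar cost is minimized by gradient flow on a linear neural network, the output follows the same path as under ordinary gradient flow, but at a different speed. This paper asks which speed profiles, and hence which learning curves, can arise. We show that with six or more layers, every continuous nonincreasing curve with the correct endpoints is a uniform limit of learning curves. The cost is fixed, and only the width, the initialization and one constant learning rate are chosen. With five or fewer layers this fails, however large the width: apart from the final level and the level of the saddles, a limiting curve has at most one plateau. The threshold is the same for every cost. Finally, we show that width three suffices when the depth is unrestricted.

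## 1. Introduction

The learning curve is usually the first thing inspected in a training run, and its shape is often taken as evidence about the problem. Linear networks are the main setting in which such readings have been justified. There, plateaus have been traced to successive modes of the target and to saddle points [2, 3], and power laws to the spectrum of the task [4]. Without a network, gradient flow on a smooth convex cost has a convex learning curve [5].

To separate the effect of the network from that of the problem, de Oliveira, Jatkar and Sontag [1] study costs $f$ of one scalar $z$. For two layers, they show that overparameterization multiplies the velocity of $z$ by $\sqrt{c+4z^2}$, where $c$ measures the imbalance of the initialization. This factor, which we call the *gain*, does not depend on $f$, and its form does not depend on the width.

At depth $N$, balanced initializations have gain $N|z|^{2-2/N}$ [6]. For unbalanced ones, [7] gives lower bounds on the convergence rate, and [8] studies the worst case among networks with prescribed imbalances. Beyond two layers, however, the imbalances no longer describe the whole dynamics [8, 9].

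We ask for the full range of gains that composition can produce. The answer changes at depth six. From that depth on, a linear network can imitate every positive continuous gain, and so every learning curve. Up to depth five, it obeys an inequality, independent of width, that forbids repeated plateaus.

The question is analogous to the one settled for GMRES by Greenbaum, Pták and Strakoš [10], who design the problem to fit the curve. It is also known that mirror flows can be obtained from specially designed nonlinear parameterizations [11]. Here the problem is fixed and the parameterization is an ordinary product of matrices. We are not aware of earlier work on either direction of the depth threshold.

Section 2 states the problem and the main theorems. Section 3 explains the two sides of the threshold, Section 4 treats narrow networks, and Section 5 concludes. Statements are accompanied by outlines, and the complete proofs are in the Appendix.

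## 2. Overparameterization and learning curves

A network of depth $N\ge2$ has weights $W_j\in\mathbb R^{k_j\times k_{j-1}}$, with $k_0=k_N=1$, and output $p(W)=W_N\cdots W_1$. Its width is $k=\max_j k_j$. Padding with zeros does not affect training, so the hidden widths may be taken equal. All norms are Euclidean or Frobenius.

Following [1], a *cost* is a proper, real-analytic function $f:\mathbb R\to\mathbb R$ that is bounded below. For a constant learning rate $\eta>0$, shared by all weights, training is the flow

$$\dot W=-\eta\, f'(p(W))\,\nabla p(W).\tag{1}$$

Its solutions exist for all $t\ge0$ [1, Theorem 3]. We write $z(t)=p(W(t))$ and call $f(z(t))$ the *learning curve*.

Fix $z(0)=z_0$ with $f'(z_0)\ne0$, and let $z_*$ be the first zero of $f'$ in the direction of descent. We have $\dot z=-\eta\|\nabla p\|^2f'(z)$, and every $W$ with output $z_*$ is an equilibrium. Thus $z$ moves monotonically toward $z_*$ and does not reach it in finite time.

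**Definition 1.** A *candidate curve* is a continuous nonincreasing function on $[0,\infty)$ that starts at $f(z_0)$ and tends to $f(z_*)$. A family of architectures is *universal for $(f,z_0)$* if every candidate curve is a uniform limit on $[0,\infty)$ of its learning curves. Any constant learning rate, and any initialization with output $z_0$, may be used.

The part of training that does not depend on the cost is the following.

**Definition 2.** A *response* is a function $\phi(\tau)=p(W(\tau))$, where $W$ solves, on some interval,

$$W'=\eta\,\nabla p(W).\tag{2}$$

Since $\phi'=\eta\|\nabla p\|^2$, a response is constant or strictly increasing. In the latter case its *gain* is $K=\phi'\circ\phi^{-1}$.

The flows (1) and (2) are related by the change of time $\dot\tau=-f'(\phi(\tau))$. For every cost, therefore,

$$\dot z=-K(z)f'(z).\tag{3}$$

Our main results are the following.

**Theorem 3.** *Let $f$ be any cost, with $f'(z_0)\neq0$. The networks of depth $N$ and arbitrary width are universal for $(f,z_0)$ if and only if $N\ge6$.*

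Necessity follows from Corollary 7 below. Sufficiency follows from a stronger statement, in which the network is chosen before the cost.

**Theorem 4.** *Let $N\ge6$ and $z_0\in\mathbb R$, and let $K:\mathbb R\to(0,\infty)$ be continuous. There is a sequence of depth-$N$ networks, learning rates and initializations with output $z_0$ that has the following property. For every cost $f$ with $f'(z_0)\ne0$, the outputs converge uniformly on $[0,\infty)$ to the solution of (3) starting at $z_0$.*

The proof approximates the solution of $\phi'=K(\phi)$ by responses and then changes time.

The learning rate only fixes the unit of time, and some such freedom is needed. To see this, put

$$h_j=W_j\cdots W_1,\qquad b_j=(W_N\cdots W_{j+1})^\top,\qquad h_0=b_N=1.$$

Then $\nabla_{W_j}p=b_jh_{j-1}^\top$ and $\|b_j\|\|h_j\|\ge|p|$. The arithmetic–geometric mean inequality gives $\|\nabla p\|^2\ge N|p|^{2-2/N}$, so at a fixed learning rate a network cannot be arbitrarily slow.

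The same bound shows that all critical points created by overparameterization have output zero. For example, take $f(z)=(z-2)^2$ and $z_0=1$. No critical point has output in $[1,2)$, and yet six layers can produce any number of plateaus, with prescribed heights and relative lengths.

## 3. Analysis of the depth threshold

### 3.1 Restrictions up to depth five

The two-layer gain $\sqrt{c+4z^2}$ is convex. This property survives the addition of a third layer of any width.

**Proposition 5.** *If $N\le3$ or $k=1$, every gain is convex. Equivalently, $\log\phi'$ is convex for every nonconstant response.*

In these cases the third derivative of $p$ in the direction $\nabla p$ is nonnegative. For four and five layers we instead compare two distant times.

**Proposition 6.** *Let $N\le5$, let $\phi$ be a response on a compact interval $I$, and let $\Phi$ be the primitive of $\phi$ with $\min_I\Phi=0$. If $s<t$ are points of $I$ at which $\Phi>0$, then*

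$$\frac{\phi(t)-\phi(s)}{t-s}\le R\,\big(\phi'(s)+\phi'(t)\big),\qquad R=\max\left\{\frac{\Phi(t)}{\Phi(s)},\frac{\Phi(s)}{\Phi(t)}\right\}.\tag{4}$$

The proof bounds the left side using the backward signals $b_j$ at one time and the forward signals $h_{j-1}$ at the other. The first two and last two layers are controlled by $R$. One more layer can be controlled by choosing which time plays which role. This accounts for $2+2+1=5$ layers.

**Corollary 7.** *Let $f(\zeta(t))$, with $\zeta(t)$ between $z_0$ and $z_*$, be a uniform limit of learning curves starting from output $z_0$. Suppose that each network has $N\le5$ or $k=1$. Then there is at most one value outside $\{0,z_*\}$ that $\zeta$ takes on an interval of positive length.*

Two such plateaus would make the right side of (4) vanish in the limit, while the left side would not.

### 3.2 Arbitrary responses at depth six

**Proposition 8.** *Let $N\ge6$, $m\ge2$, $s_1<\dots<s_m$, $z_1<\dots<z_m$ and $\varepsilon>0$. Some network of depth $N$ and width $2m+4$ has a response on $[s_1,s_m]$ with $|\phi(s_i)-z_i|<\varepsilon$ for all $i$. Consequently, every continuous strictly increasing function on a compact interval is a uniform limit of depth-$N$ responses.*

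The proof passes through two auxiliary systems. The first fits a vector $e\in\mathbb R^m$ by the best multiple of a vector $u$, with a positive definite diagonal matrix $\Theta$ of rates:

$$u'=\beta\,\Theta(e-\beta u),\qquad \beta=\frac{e^\top u}{\|u\|^2},\qquad e^\top u(0)>0.\tag{5}$$

Its *error* is $L=\|e-\beta u\|^2$. This normalized least-squares problem is familiar from the analysis of batch normalization [12]. We show that one extra coordinate can hold the system still for a prescribed time. By induction, $L$ can approximate any decreasing staircase that ends at zero.

The second system has states $x,y\in\mathbb R^d$ and $X\in\mathbb R^{d\times d}$, and constant symmetric positive semidefinite coefficients $P_i,Q_i$:

$$x'=Q_0X^\top y,\qquad y'=P_0Xx,\qquad X'=P_1yx^\top Q_1+P_2yx^\top Q_2.\tag{6}$$

It can imitate (5) by storing $u$ in both a row and a column of $X$, which uses both terms of $X'$. In turn, six layers can imitate (6). The outer two carry $x$ and $y$, their neighbors are nearly frozen, and the middle two supply one term of $X'$ each. The use of relative scales to control which layers learn is standard; see, for example, [13].

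## 4. Extension to narrow networks

In Proposition 8 the width grows with the accuracy. One may let the depth grow instead.

**Theorem 9.** *The networks of width $k$ and arbitrary depth are universal for $(f,z_0)$ if $k\ge3$, and also if $k=2$ and $z_0z_*>0$. They are never universal if $k=1$.*

The construction multiplies blocks of width two, each of which switches between two values at a chosen time. A third channel adds a constant, which allows the output to change sign.

## 5. Conclusion

For scalar costs, the restrictions that composition places on a learning curve depend on the depth and not on the cost. Two layers give the explicit family of gains in [1], and three give convex gains. Up to five allow at most one limiting plateau away from the saddle and final levels. From six on, monotonicity is the only restriction on the shape that survives uniform approximation.

The initializations used here are finely tuned, and we make no claim that common random schemes are likely to produce them. The approximation concerns the curves and not their derivatives. We leave open the exact set of limiting curves at depths three to five, and the case of width two with $z_0z_*\le0$.

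## Appendix A. Proofs

### A.1 Proof of Proposition 5

Rescale time so that $\eta=1$, and let $\kappa=\phi'=\|W'\|^2>0$. Since $W''=\nabla^2p\,W'$,

$$\kappa'=2\langle W',W''\rangle=2D^2p[W',W'],\qquad \kappa''=4\|W''\|^2+2D^3p[W',W',W'].$$

The quantity $D^3p[W',W',W']$ vanishes if $N=2$. If $N=3$, it equals

$$6W_3'W_2'W_1'=6(W_2W_1)^\top(W_3^\top W_1^\top)(W_3W_2)^\top=6p^2.$$

If $k=1$, it equals $6\sum_{i<j<l}p^4/(W_iW_jW_l)^2$ wherever no weight vanishes, so it is nonnegative everywhere by continuity.

In each case, Cauchy–Schwarz gives $\kappa\kappa''\ge(\kappa')^2$. Thus $\kappa'/\kappa=K'(\phi)$ is nondecreasing, which proves both statements. ∎

### A.2 Proof of Proposition 6

Inequality (4) is unchanged by rescaling time, so take $\eta=1$. Put $\Delta=W(t)-W(s)$ and $\delta=\phi(t)-\phi(s)$. We may assume $\delta>0$. Replacing the factors one at a time, in either order, gives

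$$\delta=\sum_j b_j(t)^\top\Delta_jh_{j-1}(s)=\sum_j b_j(s)^\top\Delta_jh_{j-1}(t).$$

Moreover, $\|\Delta\|^2\le(t-s)\int_s^t\|W'\|^2=(t-s)\delta$. Writing $S_j(t,s)=\|b_j(t)\|^2\|h_{j-1}(s)\|^2$ and applying Cauchy–Schwarz, we obtain

$$\frac{\delta}{t-s}\le\min\Big\{\sum_jS_j(t,s),\ \sum_jS_j(s,t)\Big\}.\tag{7}$$

Let $\kappa_j(t)=S_j(t,t)$, so that $\phi'=\sum_j\kappa_j$.

Since $p$ is linear in each layer, $(\|W_j\|^2)'=2\phi$. Hence $\|W_j\|^2=2\Phi+c_j$, and evaluation at a zero of $\Phi$ shows that $c_j\ge0$. The values of $\|W_j\|^2$ at $s$ and $t$ therefore differ by a factor of at most $R$. This applies to $h_1=W_1$ and $b_{N-1}=W_N^\top$, and trivially to $h_0$ and $b_N$. For $j\in\{1,2,N-1,N\}$, it follows that

$$\max\{S_j(t,s),S_j(s,t)\}\le R\,(\kappa_j(s)+\kappa_j(t)).$$

If $N\le4$, this covers every index. If $N=5$, only $j=3$ remains, and

$$S_3(t,s)\,S_3(s,t)=\kappa_3(s)\,\kappa_3(t).$$

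One of the two factors on the left is thus at most $\kappa_3(s)+\kappa_3(t)$. Using the corresponding sum in (7) proves (4). ∎

### A.3 Proof of Corollary 7

The cost is strictly monotone between $z_0$ and $z_*$, so the outputs $\zeta_n$ converge uniformly to $\zeta$. Suppose that $\zeta$ has plateaus at two distinct values outside $\{0,z_*\}$. Choose $T$ in the interior of the later plateau. Then $f'(\zeta)$ is bounded away from zero on $[0,T]$.

The functions $\tau_n(t)=-\int_0^tf'(\zeta_n)$ converge in $C^1[0,T]$ to the strictly monotone function $\tau(t)=-\int_0^tf'(\zeta)$. Hence the responses $\phi_n=\zeta_n\circ\tau_n^{-1}$ converge to $\phi=\zeta\circ\tau^{-1}$, uniformly on compact intervals in the interior of $\tau([0,T])$. Choose such an interval $I$ whose interior contains nondegenerate closed intervals $J_1<J_2$ on which $\phi$ takes distinct nonzero constant values.

The mean value theorem gives $s_n\in J_1$ and $t_n\in J_2$ with $\phi_n'(s_n)\to0$ and $\phi_n'(t_n)\to0$. The primitives $\Phi_n$, normalized to have minimum zero on $I$, converge uniformly to the corresponding primitive $\Phi$ of $\phi$. An interior zero of $\Phi$ is a zero of $\phi$, so $\Phi>0$ on $J_1\cup J_2$. The ratios $R_n$ are therefore bounded.

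Inequality (4) holds for $N\le5$. It also holds for $k=1$, since Proposition 5 bounds $\phi_n'$ on $[s_n,t_n]$ by the larger of its endpoint values. Its right side tends to zero while its left side is bounded away from zero, a contradiction. ∎

### A.4 Proof of Proposition 8

We begin with a special case of Tikhonov's theorem [14]. We then construct staircases in (5), transfer them to (6), and finally transfer them to a network.

**Lemma 10.** *Consider*

$$\xi'=F(\xi,\omega),\qquad \omega'=-\Lambda\,\chi(\xi,\omega)\,(\omega-\psi(\xi)).$$

*Let $\bar\xi$ solve $\bar\xi'=F(\bar\xi,\psi(\bar\xi))$ on $[0,T]$, and put $\Gamma=(\bar\xi,\psi(\bar\xi))$. Suppose that $F$, $\psi$ and the scalar function $\chi>0$ are smooth near this curve. For every $\varepsilon>0$, if $\Lambda$ is large enough, every solution starting in a fixed sufficiently small neighborhood of $\Gamma(0)$ is within $\varepsilon$ of $\Gamma(\tau)$ for all $\tau\in[0,T]$.*

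*Proof.* Put $g=\omega-\psi(\xi)$. As long as the solution is within a small fixed distance of $\Gamma(\tau)$, we have $g'=-\Lambda\chi g-D\psi\,F$, with $\chi\ge\chi_0>0$ and $\|D\psi\,F\|\le C$. Thus

$$\|g(\tau)\|\le\|g(0)\|+C/(\Lambda\chi_0).$$

Grönwall's inequality bounds $\|\xi-\bar\xi\|$ by $C'(\|\xi(0)-\bar\xi(0)\|+\sup\|g\|)$, with $C'$ independent of $\Lambda$. Both bounds can be made arbitrarily small, so the solution never leaves the region where they hold. ∎

For system (5), direct calculation gives

$$L=\|e\|^2-\frac{(e^\top u)^2}{\|u\|^2},\qquad u'=-\tfrac12\Theta\nabla L,\qquad (u^\top\Theta^{-1}u)'=0.$$

Thus $u$ stays on an ellipsoid and $L$ does not increase. Solutions exist for all $\tau\ge0$ and keep $e^\top u>0$.

**Lemma 11 (delay).** *Let $\bar u$ solve (5) with data $(e,\Theta)$ and error $\bar L$, and let $c,T>0$. The systems with target $(e,c)$ and rates $\operatorname{diag}(\Theta,\lambda^3)$ have solutions whose errors satisfy*

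$$\lim_{\lambda\to\infty}L_\lambda(\tau)=\begin{cases}\|e\|^2,&0\le\tau<T,\\ \bar L(\tau-T),&\tau>T.\end{cases}$$

*Proof.* Write the state as $(u,v)$, and put $a=e^\top u$ and $\psi(u)=c\|u\|^2/a$. The equations are

$$\beta=\frac{a+cv}{\|u\|^2+v^2},\qquad u'=\beta\,\Theta(e-\beta u),\qquad v'=-\lambda^3\frac{a(a+cv)}{(\|u\|^2+v^2)^2}\,(v-\psi(u)).\tag{8}$$

Let $\bar a=e^\top\bar u(0)$ and $\nu=(3c\bar aT)^{1/3}$. Start at $(\bar u(0),\lambda\nu)$.

*The waiting phase.* Fix $\delta>0$ and set $v_\delta=\psi(\bar u(0))+\delta$. Choose a closed ball $\mathcal B$ around $\bar u(0)$ on which $a>0$ and $\psi\le v_\delta-\delta/2$. For $u\in\mathcal B$ and $v\ge v_\delta$, (8) gives

$$\|u'\|\le C/v,\qquad v'=-\lambda^3\,\theta(u,v)/v^2.$$

Here $C$ and $\theta$ do not depend on $\lambda$. The function $\theta$ lies between two positive constants, and it tends to $c\,e^\top u$ as $v\to\infty$, uniformly on $\mathcal B$.

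It follows that $\|du/dv\|\le C'v/\lambda^3$. While $v$ decreases from $\lambda\nu$ to $v_\delta$, the vector $u$ therefore moves by $O(1/\lambda)$. In particular, it stays in $\mathcal B$ when $\lambda$ is large.

For fixed $0<\rho<\nu$, the time at which $v=\lambda\rho$ is

$$\int_\rho^\nu\frac{s^2\,ds}{\theta(u,\lambda s)}\longrightarrow\frac{\nu^3-\rho^3}{3c\bar a}=T\Big(1-\frac{\rho^3}{\nu^3}\Big).$$

By dominated convergence, the same integral with lower limit $v_\delta/\lambda$ tends to $T$. This is the time $T_\lambda$ at which $v=v_\delta$.

If $\tau<T$, a small enough $\rho$ gives $v(\tau)\ge\lambda\rho$ for all large $\lambda$. Hence

$$L_\lambda(\tau)=\|e\|^2+c^2-\frac{(a+cv)^2}{\|u\|^2+v^2}\longrightarrow\|e\|^2.$$

*The running phase.* On the graph $v=\psi(u)$ we have $\beta=a/\|u\|^2$ and $c-\beta v=0$. There, both the equation for $u$ and the error are those of the original system. At time $T_\lambda$, the state is within $\delta+O(1/\lambda)$ of $(\bar u(0),\psi(\bar u(0)))$.

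Fix $\tau>T$ and apply Lemma 10 to (8), starting at time $T_\lambda$. Taking first $\delta$ small and then $\lambda$ large makes $L_\lambda(\tau)-\bar L(\tau-T_\lambda)$ arbitrarily small. The solution itself does not depend on $\delta$, and $T_\lambda\to T$ for each $\delta$. This proves the second limit. ∎

**Lemma 12.** *Let $0\le s_1<\dots<s_m$, $E_0>E_1>\dots>E_m=0$ and $\varepsilon>0$. Some system (5) in $\mathbb R^m$ with $\|e\|^2=E_0$ has a solution with $|L(s_i)-E_i|<\varepsilon$ for $1\le i\le m$.*

*Proof.* For $m=1$ the error is identically zero. For $m>1$, choose $T\in(s_1,s_2)$. By induction, there is a solution in $\mathbb R^{m-1}$ with $\|e\|^2=E_1$ and $|\bar L(s_i-T)-E_i|<\varepsilon$ for $i\ge2$. Apply Lemma 11 with $c^2=E_0-E_1$, and take $\lambda$ large. ∎

**Lemma 13.** *Let $L$ be the error of a solution of (5) in $\mathbb R^m$, and let $\bar z\in\mathbb R$. On any interval $[0,T]$, the function $\bar z-L$ is a uniform limit of functions $y^\top Xx$ along solutions of systems (6) with $d=m+2$.*

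*Proof.* First make $\beta$ a state variable, governed by

$$\beta'=\gamma\,u^\top(e-\beta u)=-\gamma\|u\|^2\Big(\beta-\frac{e^\top u}{\|u\|^2}\Big).$$

By Lemma 10, for large $\gamma$ there is a solution along which $\|e-\beta u\|^2$ is uniformly as close to $L$ as desired. Fix such a $\gamma$ and such a solution.

Next make the residual a state variable $r\in\mathbb R^m$:

$$u'=\beta\,\Theta r,\qquad \beta'=\gamma\,u^\top r,\qquad r'=\mu\,\big(r-(e-\beta u)\big).\tag{9}$$

In reversed time, (9) has the form required by Lemma 10, with $\chi=1$. At time $T$, give $(u,\beta)$ the values of the fixed solution and set $r=e-\beta u$. Then solve backward. As $\mu\to\infty$, the pair $(u,\beta)$ converges to the fixed solution and $r-(e-\beta u)\to0$, uniformly on $[0,T]$.

Finally, in blocks of sizes $1,1,m$, define

$$x=y=\begin{pmatrix}1\\ \beta\\ r\end{pmatrix},\qquad X=\begin{pmatrix}\bar z&0&-e^\top\\0&0&u^\top\\-e&u&I\end{pmatrix},$$

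$$P_0=Q_0=\operatorname{diag}(0,\gamma,\mu I),\quad P_1=Q_2=\operatorname{diag}(0,0,\Theta),\quad Q_1=P_2=\operatorname{diag}(0,1,0).$$

We have $Xx=(\bar z-e^\top r,\ u^\top r,\ r-e+\beta u)$. The matrix $P_1yx^\top Q_1$ has the single nonzero block $\beta\Theta r$, in position $(3,2)$, and $P_2yx^\top Q_2$ is its transpose. Hence (9) implies (6). Moreover,

$$y^\top Xx=\bar z-\|e-\beta u\|^2+\|r-(e-\beta u)\|^2,$$

which proves the claim. ∎

**Lemma 14.** *Let $N\ge6$. For any solution of (6) on $[0,T]$, the function $y^\top Xx$ is a uniform limit of responses of depth $N$ and width $2d$.*

*Proof.* By continuous dependence on parameters, we may assume that all $P_i,Q_i$ are positive definite. Passing to the variables $Q_0^{-1/2}x$, $P_0^{-1/2}y$ and $P_0^{1/2}XQ_0^{1/2}$ preserves both $y^\top Xx$ and the form of (6). We may thus also assume $P_0=Q_0=I$.

Take $N=6$, hidden widths $(d,d,2d,d,d)$ and $\eta=\epsilon^4$. Write

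$$W_1=\epsilon^2x,\quad W_2=\epsilon^{-3}A,\quad W_4W_3=\epsilon^2M,\quad W_5=\epsilon^{-3}B,\quad W_6=\epsilon^2y^\top.$$

Then $p=y^\top BMAx$. With $G=B^\top yx^\top A^\top$, the flow (2) becomes

$$\begin{aligned}
x'&=(BMA)^\top y, & y'&=BMAx,\\
A'&=\epsilon^{10}(BM)^\top yx^\top, & B'&=\epsilon^{10}yx^\top(MA)^\top,\\
W_3'&=\epsilon^2W_4^\top G, & W_4'&=\epsilon^2GW_3^\top,\\
M'&=W_4W_4^\top G+GW_3^\top W_3.
\end{aligned}\tag{10}$$

Regard $M$ as an independent variable. System (10) is polynomial in the state and in $\epsilon$, and it preserves the relation $W_4W_3=\epsilon^2M$.

Use the given $x(0),y(0)$ together with the initial values

$$A=Q_1^{1/2},\qquad B=P_2^{1/2},\qquad M=B^{-1}X(0)A^{-1},$$

$$W_4=\begin{pmatrix}B^{-1}P_1^{1/2}&0\end{pmatrix},\qquad W_3=\begin{pmatrix}\epsilon^2P_1^{-1/2}BM\\ Q_2^{1/2}A^{-1}\end{pmatrix}.$$

These satisfy $W_4W_3=\epsilon^2M$, so for $\epsilon>0$ they define a solution of (2).

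At $\epsilon=0$, the matrices $A,B,W_3,W_4$ are constant, and

$$\begin{aligned}(BMA)'&=(BW_4W_4^\top B^\top)\,yx^\top(A^\top A)+(BB^\top)\,yx^\top(A^\top W_3^\top W_3A)\\&=P_1yx^\top Q_1+P_2yx^\top Q_2.\end{aligned}$$

Thus $(x,y,BMA)$ is the given solution of (6). By continuous dependence, the solutions for small $\epsilon>0$ exist on $[0,T]$, and their outputs converge uniformly to $y^\top Xx$.

For $N>6$, append scalar layers with initial value $1$. The right sides of (10) are then multiplied by the product of these layers. Their own derivatives are $\epsilon^4$ times polynomials in the state, so the limit is unchanged. ∎

To prove Proposition 8, translate time so that $s_1=0$. Apply Lemma 12 with $E_i=z_m-z_i$ for $i\ge1$ and any $E_0>E_1$. Then apply Lemma 13 with $\bar z=z_m$, followed by Lemma 14. Allowing an error of $\varepsilon/3$ at each step proves the first statement.

For the second, choose nodes that include both endpoints and between which the target increases by less than $\varepsilon$. A nondecreasing function within $\varepsilon$ of the target at the nodes is within $2\varepsilon$ of it everywhere. ∎

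### A.5 Proof of Theorem 4

Let $\phi$ be the inverse of $z\mapsto\int_{z_0}^z ds/K(s)$. It maps an open interval $J\ni0$ increasingly onto $\mathbb R$, and satisfies $\phi'=K(\phi)$ and $\phi(0)=z_0$.

**Lemma 15.** *Let $f$ be a cost with $f'(z_0)\neq0$. Suppose that responses $\phi_n$ converge uniformly to $\phi$ on a compact interval whose interior contains $0$ and $\tau_*=\phi^{-1}(z_*)$. For large $n$, the trajectory defining $\phi_n$ has a unique point with output $z_0$. When (1) is started at these points, the outputs converge uniformly on $[0,\infty)$ to the solution $\zeta$ of (3) starting at $z_0$.*

*Proof.* Since $\phi$ is strictly increasing, for large $n$ there is a unique $\sigma_n$ with $\phi_n(\sigma_n)=z_0$, and $\sigma_n\to0$. After translating time, we may assume that $\phi_n(0)=z_0$ and that $\phi_n\to\phi$ uniformly between $0$ and $\tau_*$. Suppose $\tau_*>0$; the other case is symmetric.

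Fix $\tau\in[0,\tau_*)$. For large $n$, the training time needed to reach the point with parameter $\tau$ is

$$t_n(\tau)=\int_0^\tau\frac{ds}{|f'(\phi_n(s))|}\longrightarrow t(\tau)=\int_0^\tau\frac{ds}{|f'(\phi(s))|}.$$

The function $f'\circ\phi$ is $C^1$ and vanishes at $\tau_*$. Hence $t(\cdot)$ is an increasing homeomorphism from $[0,\tau_*)$ onto $[0,\infty)$, and $\zeta(t(\tau))=\phi(\tau)$. It follows that the outputs converge pointwise to $\zeta$.

The outputs are nondecreasing with values in $[z_0,z_*]$, and $\zeta$ is continuous with limit $z_*$. The convergence is therefore uniform on $[0,\infty)$. ∎

Exhaust $J$ by increasing compact intervals $I_n$. By Proposition 8, there are depth-$N$ responses within $1/n$ of $\phi$ on $I_n$. Neither these responses nor their points with output $z_0$ depend on $f$, and Lemma 15 applies to every cost. ∎

### A.6 Proof of Theorem 3

Assume $z_0<z_*$, the other case being symmetric. The candidate curves are exactly the functions $f(\zeta)$, where $\zeta$ is continuous and nondecreasing, starts at $z_0$ and tends to $z_*$.

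If $N\le5$, choose such a $\zeta$ with plateaus at two distinct nonzero values in $(z_0,z_*)$. By Corollary 7, $f(\zeta)$ is not a uniform limit of learning curves.

If $N\ge6$, take any such $\zeta$ and any $\varepsilon>0$. Choose $T>0$ with $\zeta(T)>z_*-\varepsilon$. Choose a smooth $\tilde\zeta:[0,T]\to[z_0,z_*)$ that starts at $z_0$, has positive derivative, and is within $\varepsilon$ of $\zeta$. Define

$$K(\tilde\zeta(t))=\frac{\dot{\tilde\zeta}(t)}{|f'(\tilde\zeta(t))|},$$

and extend $K$ continuously to $\mathbb R$ by constants. The solution of (3) equals $\tilde\zeta$ on $[0,T]$ and afterward lies in $(z_*-2\varepsilon,z_*)$. It is thus within $2\varepsilon$ of $\zeta$ at all times. Theorem 4 and the uniform continuity of $f$ on $[z_0,z_*]$ complete the proof. ∎

### A.7 Proof of Theorem 9

The case $k=1$ follows from Corollary 7, as in A.6. For the other cases, we first show that additional depth allows individual weights to be frozen.

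**Lemma 16.** *Let $p=X_n\cdots X_1$ be a scalar product of matrices evolving by $X_j'=P_j(\nabla_{X_j}p)Q_j$, with constant symmetric positive semidefinite $P_j,Q_j$. On a compact interval, $p$ is a uniform limit of responses of depth $3n$ and the same width.*

*Proof.* By continuous dependence, assume that $P_j,Q_j$ are positive definite. Write $X_j=B_jY_jA_j$, where initially $B_j=P_j^{1/2}$ and $A_j=Q_j^{1/2}$. Replace $X_j$ by the three layers $\epsilon^{-1}B_j$, $\epsilon^2Y_j$ and $\epsilon^{-1}A_j$, and take $\eta=\epsilon^4$. Then (2) reads

$$Y_j'=\nabla_{Y_j}p,\qquad A_j'=\epsilon^6\nabla_{A_j}p,\qquad B_j'=\epsilon^6\nabla_{B_j}p.$$

At $\epsilon=0$ this gives the prescribed equation for $X_j$. Continuous dependence proves the claim. ∎

Taking $P_j,Q_j$ to be zero or multiples of coordinate projections, we may freeze a factor completely, or train just one of its entries at a rate $\gamma$.

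Let $0=s_1<\dots<s_m$ and $0<z_1<\dots<z_m$. For $\rho>1$, consider the block

$$\begin{aligned}q&=\begin{pmatrix}1&w_4\end{pmatrix}\begin{pmatrix}1&0\\0&w_3\end{pmatrix}\begin{pmatrix}1&\rho-1\\\rho-1&1-\rho\end{pmatrix}\begin{pmatrix}1&0\\0&w_2\end{pmatrix}\begin{pmatrix}1\\w_1\end{pmatrix}\\&=\rho-(\rho-1)(1-w_1w_2)(1-w_3w_4),\end{aligned}$$

in which only the four variables $w_l$ are trained. Put $p=z_1q_1\cdots q_{m-1}$, where block $q_i$ has its own variables and $\rho_i=z_{i+1}/z_i$. This product has width two.

Equality of the four variables in a block is preserved by the flow. Write their common value in block $i$ as $\sqrt{\sigma_i}$, with $0<\sigma_i<1$. Then $q_i=\rho_i-(\rho_i-1)(1-\sigma_i)^2$ lies in $(1,\rho_i)$, so $z_1<p<z_m$. In the time $Z=\int_0^\tau p$, the blocks decouple:

$$\frac{d\sigma_i}{dZ}=\frac{2\gamma(\rho_i-1)}{q_i}\,\sigma_i(1-\sigma_i).$$

Choose $T_i\in(s_i,s_{i+1})$, and set $T_0=0$ and $Z_i=\sum_{j\le i}z_j(T_j-T_{j-1})$. Take the solutions with $\sigma_i(Z_i)=1/2$. As $\gamma\to\infty$, the factor $q_i$ tends to $1$ for $Z<Z_i$ and to $\rho_i$ for $Z>Z_i$, locally uniformly. By dominated convergence, $\tau=\int_0^Z dZ/p$ tends to an increasing piecewise linear function that sends $Z_i$ to $T_i$. Hence the value of $p$ at time $\tau=s_i$ tends to $z_i$.

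By Lemma 16 and monotonicity, responses of width two approximate every positive, continuous, strictly increasing function on a compact interval. Changing the sign of $W_1$ and reversing time turns a response $\phi(\tau)$ into $-\phi(-\tau)$, which covers negative functions. A third, frozen channel adds any constant to $p$, so width three needs no sign condition.

Finally, if $z_0z_*>0$, the function $\phi$ of A.5 has constant sign on a compact interval whose interior contains $0$ and $\tau_*$. In both cases of the theorem, Lemma 15 and the argument of A.6 now give universality. ∎
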